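# Tight Bounds for Very Greedy Teaching Set Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm for constructing teaching sets repeatedly fixes the $k$ labeled examples that leave the fewest concepts. On classes of VC dimension $d$, its output can be arbitrarily large when $k$ is a small multiple of $d$ (Compton, Pabbaraju and Zhivotovskiy, COLT 2025). The output has the optimal worst-case size $\Theta(d^2)$ when $k$ is a large constant multiple of $d$, and again when $k\ge 40d^2$. We show that between these two settings, more greediness makes the algorithm worse. For $d\ll k\ll d^2$, its worst-case output size is $(1+o(1))kd$ and its approximation ratio is $(1+o(1))d$. Moreover, there is a single class on which the output grows linearly with $k$ from $\Theta(d^2)$ to $\Theta(d^3)$, and then falls back to $\Theta(d^2)$ when $k$ increases by one. The cubic bound is tight.

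## 1 Introduction

A teaching set for a concept in a finite class $\mathcal C$ is a set of labeled examples consistent with that concept and no other. The size of the smallest teaching set of any concept is the *best-case teaching dimension* $\operatorname{TS}_{\min}(\mathcal C)$. Simon and Zilles (2015) asked whether it is linear in the VC dimension $d$.

Following work of Kuhlmann (1999), Moran et al. (2015) and Chen et al. (2016), Hu et al. (2017) proved that every finite class satisfies
$$\operatorname{TS}_{\min}(\mathcal C)\le 40\operatorname{VC}(\mathcal C)^2. \tag{1}$$
Three recent preprints show that the quadratic order is optimal (Chen, Liang and Wang, 2026; Benevides et al., 2026; Hanneke and Shaeiri, 2026).

All these upper bounds come from one procedure. A *sample* $\sigma$ is a set of labeled examples, $\mathcal C|_\sigma$ is the set of concepts consistent with it, and $\sigma$ is *realizable* if $\mathcal C|_\sigma\neq\emptyset$.

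> **Algorithm 1:** $\mathrm{Greedy}(\mathcal C,k)$. While $|\mathcal C|>1$, perform a *round*: choose a realizable sample $\sigma$ with $1\le|\sigma|\le k$ that minimizes $\bigl|\mathcal C|_\sigma\bigr|$, preferring smaller samples in ties, and replace $\mathcal C$ by $\mathcal C|_\sigma$. Return the remaining concept and the union of the chosen samples.

Compton, Pabbaraju and Zhivotovskiy (2025) asked how the output depends on the greediness parameter $k$. They showed that no function of $d$ bounds it when $2\le k\le(d-1)/4$, and observed that the argument of Hu et al. gives $O(d^2)$ when $k$ is a large constant multiple of $d$. Had $\operatorname{TS}_{\min}$ been linear, there would be no further regime to study, since the algorithm is optimal once $k\ge \operatorname{TS}_{\min}$. The quadratic lower bounds open up the whole range between $d$ and $d^2$.

Our aim is to analyze this range. The algorithm has the optimal worst-case order at both of its ends, so one might expect about $d^2/k$ rounds throughout. In fact, the number of rounds stays close to $d$. The table gives the worst-case output size; in it, $c$ is a small constant and $c'$ a large one.

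| | Upper Bound | Lower Bound |
|---|---|---|
| $2\le k\le (d-1)/4$ | $O_{d,k}(\log\log\lvert\mathcal C\rvert)$; Moran et al. | $\Omega_{d,k}(\log\log\lvert\mathcal C\rvert)$; Compton et al. |
| $k=\lceil c'd\rceil$ | $O(d^2)$; Hu et al. | $\Omega(d^2)$; the 2026 preprints |
| $d\ll k\ll d^2$ | $(1+o(1))kd$; **Theorem 1** | $(1-o(1))kd$; **Theorem 4** |
| $k=\lfloor cd^2\rfloor$ | $O(d^3)$; **Theorem 1** | $\Omega(d^3)$; **Theorem 4** |
| $k\ge40d^2$ | $O(d^2)$; Hu et al. | $\Omega(d^2)$; the 2026 preprints |

For the third and fourth rows, the best previous lower bound was $\Omega(d^2)$. The argument of Hu et al. gives $O(kd)$ there, but not the leading constant. Our bounds also identify the second-order term in the upper part of the range: for $500d^{3/2}\le k\le cd^2$, the worst-case number of rounds is $d-\Theta(\sqrt k)$. We do not determine the leading constants when $k=\Theta(d)$ or $k=\Theta(d^2)$.

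The main consequence is that the greedy algorithm can fail because $k$ is too large. On a single class, raising $k$ from $400d$ to $\lfloor cd^2\rfloor$ lengthens the output by a factor of order $d$. Deleting redundant examples afterwards does not help, because the concept found has no short teaching set.

Section 2 proves the upper bound and Section 3 the lower bound. The latter needs classes in which $cd^2$ examples cannot even narrow the target to a bounded list. Appendix A obtains them by adapting the construction of Chen, Liang and Wang (2026). We write $\log$ for the base-two logarithm and do not optimize constants.

## 2 Upper bound for $k\ge 400d$

**Theorem 1 (Upper Bound for Large $k$).** *Let $\mathcal C$ be a finite class of VC dimension at most $d$, where $d\ge1$, and let $k\ge400d$. If $\mathrm{Greedy}(\mathcal C,k)$ runs for $R\ge2$ rounds, then*
$$R\le d+2+14d\sqrt{d/k}-\frac{\sqrt k}{16}.$$

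*Intuition.* Read backwards, the argument of Hu et al. takes one point from each round and nearly doubles the number of patterns each time. This loses a constant factor, since a subset of $\{0,1\}^R$ of density one half can have VC dimension about $R/2$. We instead take $q$ points from each round and count the patterns with at most one 1 in each group. A typical such pattern has about $Rq/(q+1)$ ones, and the loss disappears as $q$ grows.

**Structure of a run.** Number the successive classes backwards, as
$$\mathcal C=\mathcal C_R\supsetneq\dots\supsetneq\mathcal C_1\supsetneq\mathcal C_0 .$$
After flipping the labels of some points, the only concept of $\mathcal C_0$ is identically zero. Thus $\mathcal C_{i-1}$ consists of the concepts of $\mathcal C_i$ that vanish on the chosen set $T_i$, where $|T_i|\le k$. The following exchange argument is the one used by Chen et al. (2016) and Hu et al. (2017).

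**Claim 2 (Exchange).** *Let $i\ge2$, and let $p$ be a sample consistent with some, but not all, concepts of $\mathcal C_{i-1}$. Let $U\subseteq T_i$ satisfy $|p|+|T_i\setminus U|\le k$. Then some concept of $\mathcal C_i$ is consistent with $p$, vanishes on $T_i\setminus U$, and labels a point of $U$ with 1.*

*Proof.* Add to $p$ the points of $T_i\setminus U$ with label 0. This sample is realizable and has at most $k$ examples, so at least $|\mathcal C_{i-1}|$ concepts of $\mathcal C_i$ are consistent with it. Fewer than $|\mathcal C_{i-1}|$ of them lie in $\mathcal C_{i-1}$. Any of the others is nonzero on $T_i$, and hence on $U$. ∎

Take $p$ to be a single example that splits $\mathcal C_{i-1}$. The choice $U=\emptyset$ shows that $|T_i|=k$ for $i\ge2$. The choice $U=\{x\}$ shows that every $x\in T_i$ is labeled 1 by a concept of $\mathcal C_i$. Since $\mathcal C_i$ vanishes on $T_j$ for $j>i$, the sets $T_2,\dots,T_R$ are disjoint.

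Let $Y_2$ be a largest set shattered by $\mathcal C_2$, and put $\delta=|Y_2|\le d$. This set is disjoint from $T_3,\dots,T_R$. Since $|\mathcal C_1|\ge2$, we have $\operatorname{TS}_{\min}(\mathcal C_2)>k$, so (1) gives
$$\delta>\sqrt{k/40}. \tag{2}$$

**Counting patterns.** Put
$$\eta=\sqrt{d/k}\le\tfrac1{20},\qquad q=\lfloor1/\eta\rfloor,\qquad N=\min\{R-2,\,2d\}.$$
Then $\delta+Nq\le3dq\le3\eta k$.

For $i=3,\dots,N+2$ we will choose a set $Q_i\subseteq T_i$ of size $q$ and put $Y_i=Y_{i-1}\cup Q_i$. Let $\mathcal P_i$ be the set of patterns of $\mathcal C_i$ on $Y_i$ that have at most one 1 in each of $Q_3,\dots,Q_i$. In particular, $|\mathcal P_2|=2^\delta$.

**Claim 3 (Many Patterns).** *The sets $Q_i$ can be chosen so that $|\mathcal P_i|\ge(q+1)(1-3\eta)|\mathcal P_{i-1}|$ for $3\le i\le N+2$.*

*Proof.* Let $y=|Y_{i-1}|$, so that $y+q\le3\eta k$. Form $Q_i$ by drawing $q$ points from $T_i$ uniformly without replacement. Fix $p\in\mathcal P_{i-1}$ and view it as a sample of size $y$. Some concept of $\mathcal C_{i-1}$ realizes $p$, so $p$ extends by zeros on $Q_i$. Not every concept of $\mathcal C_{i-1}$ realizes $p$, because $Y_2$ is nonempty and shattered.

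Consider one of the draws, and condition on the set $Q'$ of the other $q-1$ points. Call $a\in T_i\setminus Q'$ *bad* if no concept of $\mathcal C_i$ is consistent with $p$, vanishes on $Q'$, and labels $a$ with 1. A set $U$ of $y$ bad points would contradict Claim 2. The draw is therefore bad with probability at most
$$\frac{y}{k-q}\le\frac{y+q}{k}\le3\eta .$$

Each draw that is not bad gives a different extension of $p$ with exactly one 1 in $Q_i$. The expected number of extensions of $p$ in $\mathcal P_i$ is thus at least $1+q(1-3\eta)\ge(q+1)(1-3\eta)$. Sum over $p$, and fix a choice of $Q_i$ that attains at least the expectation. ∎

**Concluding the bound.** We use Pajor's (1985) form of the Sauer–Shelah lemma: every family $\mathcal P\subseteq\{0,1\}^Y$ shatters at least $|\mathcal P|$ subsets of $Y$.

A set $A$ shattered by $\mathcal P_{N+2}$ has at most one point in each $Q_i$, and it satisfies $2^{d-|A|}\ge1$. Summing $2^{d-|A|}$ over all subsets of $Y_{N+2}$ with at most one point in each $Q_i$ gives
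$$2^\delta(q+1)^N(1-3\eta)^N\le|\mathcal P_{N+2}|\le2^d\Bigl(\frac32\Bigr)^{\delta}\Bigl(1+\frac q2\Bigr)^N .$$
Since $(q+1)/(q+2)\ge1-\eta$, it follows that $(4/3)^\delta\,(2(1-4\eta))^N\le2^d$. For $\eta\le1/20$ we have $\log(1-4\eta)\ge-7\eta$. Together with (2), this yields
$$(1-7\eta)N+\frac{\sqrt k}{16}\le d .$$
As $1-7\eta>1/2$, we get $N<2d$. Hence $N=R-2$ and $N\le d+14\eta d-\sqrt k/16$, which proves Theorem 1. ∎

## 3 Lower bound for $k\le cd^2$

We now construct one class that is bad for all values of $k$ up to a prescribed $K$.

**Theorem 4 (Lower Bound for All $k\le K$).** *There is an absolute constant $c_1$ such that, for all positive integers $K$ and $N$, some finite class $\mathcal F$ has the following properties.*

1. *$\mathcal F$ has VC dimension at most $N+c_1\sqrt K$.*
2. *$\operatorname{TS}_{\min}(\mathcal F)=K+1$, so $\mathrm{Greedy}(\mathcal F,k)$ returns $K+1$ examples for every $k>K$.*
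3. *For every $k\le K$, $\mathrm{Greedy}(\mathcal F,k)$ runs for at least $N$ rounds, and the concept it returns has no teaching set of size less than $kN$.*

Call a nonempty class *$(K,M)$-thick* if every realizable sample of at most $K$ examples is consistent with at least $M$ concepts.

**Lemma 5 (Thick Classes).** *There is an absolute constant $c_0$ such that, for all positive integers $K$ and $M$, there is a finite $(K,M)$-thick class of VC dimension at most $c_0\sqrt K$.*

The case $M=2$ is the quadratic lower bound on $\operatorname{TS}_{\min}$, and Theorem 1(vi) of Benevides et al. (2026) gives $M$ exponential in $K$. We need $M$ to be arbitrary, because the thickness of each class we use must exceed the size of the previous ones. Appendix A proves the lemma. Put $D=c_0\sqrt K$.

*Intuition.* We borrow the division into head and tail points from Compton et al. (2025). Each level has a head, and labeling the whole head with zeros removes that level. The tails make every other choice unattractive. Their tails are products of $2k$ chains and have VC dimension $2k$, which is unaffordable when $k>d$. Our tails are thick classes, and each is private to one concept of the preceding level. Privacy ensures that we pay for their VC dimension only once.

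**Adding one level.** We identify concepts with their sets of positive points. Given a class $\mathcal G$ and positive integers $k$ and $M$, its *$(k,M)$-lift* is defined as follows.

*Domain.* Let $\mathcal B$ be a $(K,M)$-thick class from Lemma 5. Add a *head* $H$ of $k$ new points. For every $(f,a,j)\in\mathcal G\times H\times[K+1]$, add a *tail* $X_{f,a,j}$, which is a new copy of the domain of $\mathcal B$.

*Concept class.* Keep the concepts of $\mathcal G$, which vanish on the new points. For every $(f,a,j)$, add all concepts $f\cup\{a\}\cup b$, where $b$ belongs to the copy of $\mathcal B$ on $X_{f,a,j}$.

**Claim 6 (Properties of a Lift).** *Let $\mathcal G'$ be the $(k,M)$-lift of $\mathcal G$.*

1. *The concepts of $\mathcal G'$ that vanish on $H$ are exactly those of $\mathcal G$.*
2. *Every realizable sample of at most $K$ examples that does not label all of $H$ with 0 is consistent with at least $M$ concepts of $\mathcal G'$.*
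3. *$\operatorname{VC}(\mathcal G')\le\max\{\operatorname{VC}(\mathcal G),D\}+1$.*

*Proof.* Part 1 is immediate. For Part 2, take a concept consistent with the sample. If it has the form $f\cup\{a\}\cup b$, thickness gives at least $M$ consistent choices of $b$ on the same tail. Otherwise it is some $f\in\mathcal G$. The sample then misses some $a\in H$, and it also misses one of the $K+1$ tails $X_{f,a,j}$. All $|\mathcal B|\ge M$ concepts added for $(f,a,j)$ are consistent with it.

For Part 3, let $Y$ be shattered. Suppose first that $Y$ contains a point $y$ of a new tail. The concepts containing $y$ lie in a single copy of $\mathcal B$, agree outside that tail, and shatter $Y\setminus\{y\}$. Hence $|Y|\le D+1$. Otherwise $Y$ contains at most one point of $H$, and its remaining points are shattered by $\mathcal G$. ∎

By Parts 1 and 2, if $\mathcal G$ is $(K,M')$-thick with $M'\le M$, then so is $\mathcal G'$.

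**Construction of the class.** Let $\mathcal G_{K+1}=\{\emptyset\}$. For $k=K,K-1,\dots,1$, build a class $\mathcal G_k$ on a new domain as follows. Start with a $(K,|\mathcal G_{k+1}|+1)$-thick class from Lemma 5, called the *base*. Lift it $N-1$ times, each time with head size $k$ and with $M$ larger than the current number of concepts. Then
$$\mathcal G_k\text{ is }(K,|\mathcal G_{k+1}|+1)\text{-thick for }k\le K,\qquad |\mathcal G_1|>\dots>|\mathcal G_{K+1}|=1. \tag{3}$$

For each $k\le K+1$, let $\mathcal F_k$ be the $(k,|\mathcal G_1|+1)$-lift of $\mathcal G_k$, and let $H_k$ be the head added in this last lift. The classes $\mathcal F_k$ have disjoint domains. Extend every concept of $\mathcal F_k$ to the union of these domains, with label 1 on the heads $H_j$ for $j\ne k$ and label 0 on the other points outside its own domain. The class $\mathcal F$ is the union of the extended classes.

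**Size of teaching set.** We first show that the value of $k$ decides which part of $\mathcal F$ the algorithm enters.

**Claim 7 (The First Round).** *For $k\le K$, the unique minimizing sample in the first round of $\mathrm{Greedy}(\mathcal F,k)$ labels $H_k$ with zeros. It leaves exactly $\mathcal G_k$.*

*Proof.* This sample leaves $\mathcal G_k$ by Claim 6, since the concepts of every other $\mathcal F_j$ label $H_k$ with ones. Let $\sigma$ be any other realizable sample of at most $k$ examples, and suppose it is consistent with a concept of $\mathcal F_j$.

If $\sigma$ does not label all of $H_j$ with 0, it leaves more than $|\mathcal G_1|\ge|\mathcal G_k|$ concepts by Claim 6. If it does, then $j<k$ and $\sigma$ is realizable in $\mathcal G_j$. By (3), it leaves more than $|\mathcal G_{j+1}|\ge|\mathcal G_k|$ concepts. ∎

By Claim 6, each of the next $N-1$ rounds also has a unique minimizer. It labels the most recently added remaining head with zeros and undoes one lift. The algorithm therefore runs for at least $N$ rounds and returns a concept $f$ from the base of $\mathcal G_k$.

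For each of the $kN$ head points $a$ of $\mathcal F_k$, some other concept differs from $f$ only within $\{a\}\cup X_{f,a,1}$. These sets are pairwise disjoint, and a teaching set for $f$ must meet all of them. This proves Part 3 of Theorem 4.

Claim 7 with $k=K$ shows that every realizable sample of at most $K$ examples leaves at least $|\mathcal G_K|\ge2$ concepts. Labeling $H_{K+1}$ with zeros leaves exactly one. This proves Part 2.

**VC dimension of the concept class.** Claim 6 gives $\operatorname{VC}(\mathcal F_k)\le D+N$ for every $k$. Let $Y$ be shattered by $\mathcal F$, and let $y\in Y$ belong to the domain of $\mathcal F_k$. All concepts of the other classes $\mathcal F_j$ give $y$ the same label. The concepts giving it the opposite label therefore lie in $\mathcal F_k$, and they shatter $Y\setminus\{y\}$. Hence $|Y|\le D+N+1$. This proves Part 1 with $c_1=c_0+1$, and completes the proof of Theorem 4. ∎

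**Concluding the tight bounds.** Let $S(d,k)$ and $R(d,k)$ be the largest output size and the largest number of rounds of Algorithm 1 over finite classes of VC dimension at most $d$.

**Corollary 8.** *There is an absolute constant $c>0$ such that the following hold as $d\to\infty$.*

1. *If $k/d\to\infty$ and $k/d^2\to0$, then $S(d,k)=(1+o(1))kd$, and the worst-case ratio of the output size to $\operatorname{TS}_{\min}$ is $(1+o(1))d$.*
2. *If $500d^{3/2}\le k\le cd^2$, then $R(d,k)=d-\Theta(\sqrt k)$.*
3. *Let $K=\lfloor cd^2\rfloor$. On one class of VC dimension at most $d$, the output size is $\Theta(kd)$ for all $400d\le k\le K$, and is $K+1$ for all $k>K$.*
4. *$\max_{k\ge400d}S(d,k)=\Theta(d^3)$.*

*Proof.* Choose $c\le1$ with $c_1\sqrt c\le1/2$. For $k\le cd^2$, Theorem 4 with $K=k$ and $N=\lfloor d-c_1\sqrt k\rfloor$ gives $R(d,k)\ge N$, $S(d,k)\ge kN$, and a ratio of at least $kN/(k+1)$.

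Conversely, $S(d,k)\le kR(d,k)$. The ratio is at most $R(d,k)$, because the algorithm is optimal unless $\operatorname{TS}_{\min}>k$. Theorem 1 now gives Part 1. It also gives Part 2, since in that range $14d\sqrt{d/k}\le\sqrt k/32$.

For Part 3, apply Theorem 4 with $N=\lfloor d/2\rfloor$, and note that Theorem 1 gives $R(d,k)\le2d+2$ for all $k\ge400d$. Part 4 follows from Part 3 and the same bound, because for $k\ge40d^2$ the output has at most $40d^2$ examples by (1). ∎

The two theorems account for the VC dimension in the same way. Forcing a second round costs $\Theta(\sqrt k)$ dimensions. When $k\gg d$, each further round costs about one dimension, however large $k$ is.

## References

- F. Benevides, A. da Cunha, A. Ibiapina and R. F. Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.
- X. Chen, Y. Cheng and B. Tang. On the recursive teaching dimension of VC classes. NIPS, 2016.
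- Z. Chen, Y. Liang and X. Wang. Quadratic lower bound for recursive teaching dimension of finite VC classes. arXiv:2612.20212, 2026.
- S. Compton, C. Pabbaraju and N. Zhivotovskiy. Lower bounds for greedy teaching set constructions. COLT, 2025.
- S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.
- L. Hu, R. Wu, T. Li and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. COLT, 2017.
- C. Kuhlmann. On teaching and learning intersection-closed concept classes. EuroCOLT, 1999.
- S. Moran, A. Shpilka, A. Wigderson and A. Yehudayoff. Compressing and teaching for low VC-dimension. FOCS, 2015.
- A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
- H. U. Simon and S. Zilles. Open problem: Recursive teaching dimension versus VC dimension. COLT, 2015.

## Appendix A. Constructing thick classes

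The recursive array, the tests and the counting arguments below are those of Chen, Liang and Wang (2026). We make two changes. First, every move between concepts is available in $M$ copies, which does not affect the VC bound. Second, we dispense with their colors by using longer blocks and more test widths. Lemma 5 does not follow from the statement of their theorem, so we give a full proof. The notation here is local.

Let $s$ be a sufficiently large integer, independently of $M$, and put
$$n=s^4,\qquad m=n^4,\qquad L=nm=s^{20},\qquad b=3000n.$$
We construct an $(n^2,M)$-thick class of VC dimension at most $2b+1$. Lemma 5 follows by taking the least admissible $s$ with $s^8\ge K$.

Split the *levels* $1,\dots,L$ into $n$ consecutive *blocks* of size $m$. Identify each block with $[s]^{16}$, and call the image of a level its *offset*. A *comparison* is one of the $16s$ functions $t\mapsto\mathbf 1[t_\nu\ge\theta]$, with $\nu\in[16]$ and $\theta\in[s]$. Together the comparisons determine the offset. We apply them to levels through their offsets.

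**Claim 9 (Two Random Tables).** *Let $p=(\ln n)/(17n)$. There are sets of offsets $D_1,\dots,D_m$, and a comparison $\beta_{j,i}$ for each ordered pair of levels, such that:*

1. *Every offset lies in at least $pm/2$ of the sets.*
2. *No $17n$ of the sets, together with $n$ further offsets, cover all offsets.*
3. *The offsets have at most $(j+1)^{10}$ membership patterns in any $j$ of the sets.*
4. *For every set $J$ of $s^2$ levels, there are fewer than $s^2$ levels $i$ for which $\{\beta_{j,i}:j\in J\}$ omits a comparison.*

*Proof.* Put each offset in each set independently with probability $p$, and choose the comparisons independently and uniformly. By the Chernoff bound, Part 1 fails with probability at most $me^{-pm/8}=o(1)$. Since $(1-p)^{17n}\ge n^{-2}$, Part 2 fails with probability at most $m^{18n}(1-n^{-2})^{m-n}=o(1)$.

Some ten sets share ten offsets with probability at most $m^{20}p^{100}=o(1)$. If none do, the number of patterns in Part 3 is at most $\sum_{i\le9}\binom ji+9\binom j{10}\le(j+1)^{10}$.

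Finally, Part 4 fails with probability at most $L^{2s^2}(16s)^{s^2}(1-\frac1{16s})^{s^4}=o(1)$. ∎

**The tests.** An *edge* is a pair $(a,t)$ of levels in one block with $a<t$. A *chain* is a sequence of edges $(a_1,t_1),(a_2,t_2),\dots$ with $t_j\le a_{j+1}$. For $W\subseteq[L]$, let $E(W)$ be the chain of pairs of consecutive elements of $W$ that share a block. Write $W_{>e}$ for the set of elements of $W$ above $e$.

The *widths* are the 17 numbers $s^3,s^4,\dots,s^{19}$. For a width $w$ and a position $j>2w$ in a chain, the corresponding *key* is
$$\kappa_{w,j}=\Bigl(a_j,\ \bigl(a_i,\beta_{a_j,a_i}(t_i)\bigr)_{j-2w\le i<j}\Bigr).$$
Note that this key does not involve $t_j$.

A *tag* is an element of $\mathbb Z_3^L$. Given a function $h$ from tag–key pairs to $[m]$, a tag $z$ *accepts* a chain if, for every width $w$ and every position $j>2w$, the offset of $t_j$ lies outside $D_{h(z,\kappa_{w,j})}$. Each such condition is a *test*. Acceptance passes to contiguous subchains.

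**Claim 10 (Few Accepted Chains).** *There is a function $h$ such that, for every set $Z$ of $b$ tags, at most $2^{O(s^3\log s)}=2^{o(n)}$ chains are accepted by all tags in $Z$.*

*Proof.* Choose $h$ uniformly at random. Call a key $\kappa$ *open* for $Z$ if some offset avoids $D_{h(z,\kappa)}$ for all $z\in Z$. By Claim 9(1), this has probability at most $m(1-p/2)^b\le L^{-14}$. For fixed $Z$, these events are independent across keys.

A chain of $3w$ edges has $w$ keys of width $w$, and they are distinct. Put $\Gamma=Lb$. Consider sequences of $\Gamma$ such chains in which every chain has at least $w/2$ keys of width $w$ that occur in no earlier chain. There are at most $L^{6w\Gamma}$ such sequences, and at most $3^\Gamma$ sets $Z$. For a given sequence and $Z$, all these keys are open with probability at most $L^{-7w\Gamma}$. By a union bound, also over the 17 widths, we can fix $h$ so that this never happens.

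Fix $Z$, and call a chain *good* if all tags in $Z$ accept it. All keys of a good chain are open. For a width $w$, keep collecting the width-$w$ keys of good chains of $3w$ edges, as long as some such chain contributes at least $w/2$ new keys. This stops in fewer than $\Gamma$ steps. We obtain a set of at most $\Gamma w$ keys that contains at least $w/2\ge s^2$ keys of every good chain of $3w$ edges.

Specify $s^2$ of these keys for such a chain, together with their positions. Each of them reads every edge in the middle third of the chain. They determine all lower endpoints there. By Claim 9(4), they also determine the upper endpoints, except at fewer than $s^2$ known positions. The number of possible middle thirds is therefore at most $(\Gamma w^2L)^{s^2}\le L^{5s^2}$.

Let $A(r)$ count the good chains with at most $r$ edges. Cut a good chain of at most $sw$ edges into pieces of $w$ edges and a shorter remainder. Every full piece other than the first and the last is a middle third as above. Hence
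$$A(sw)\le A(w)^3\,(1+L^{5s^2})^s .$$
Starting from $A(s^3)\le(1+L^2)^{s^3}$ and applying this for each of the 17 widths gives $\log A(L)=O(s^3\log s)$. Every chain has fewer than $L$ edges. ∎

**Construction of the class.** Let $X_0$ be a single point. Given $X_{i-1}$, choose a finite field $\mathbb F_i$ and a map $\pi_i:\mathbb F_i\to X_{i-1}$ that takes every value at least $M$ times. This is the only place where $M$ enters. Put
$$V_i=\mathbb Z_3\times\mathbb F_i\times\mathbb F_i,\qquad X_i=V_i\times X_{i-1}.$$

The *successors* of $u=(\gamma,\lambda,\mu)\in V_i$ are the vertices $(\gamma+1,\xi,\mu+\lambda\xi)$ for $\xi\in\mathbb F_i$. Write $\pi(u)=\pi_i(\lambda)$, and let $N[u]$ consist of $u$ and its successors. We use two properties.

- **(P1)** For all $v\in V_i$ and $g\in X_{i-1}$, the vertex $v$ is a successor of at least $M$ vertices $u$ with $\pi(u)=g$. Indeed, it is a successor of exactly one vertex for each $\lambda$.
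- **(P2)** Two distinct vertices lie in at most one set $N[u]$. If their first coordinates differ, these coordinates tell us which of the two is $u$. Otherwise both are successors, and two points determine a line.

For a *row* $r\in X_i$ and a *point* $x\in X_i$, define $W(r,x)$, which is either a subset of $[i]$ or the symbol $\bot$. At level zero it is $\emptyset$. For $r=(u,g)$ and $x=(v,y)$, put
$$W(r,x)=\begin{cases}W(g,y)&\text{if }v=u,\\ W(\pi(u),y)\cup\{i\}&\text{if $v$ is a successor of $u$},\\ \bot&\text{otherwise,}\end{cases}$$
where $\bot\cup\{i\}=\bot$. We say that $r$ is *valid* at $x$ if $W(r,x)\ne\bot$.

The tag $z(x)$ lists the $\mathbb Z_3$-coordinates of $x$. If $r$ is valid at two points with the same tag, then $W(r,\cdot)$ agrees on them. Indeed, at each level the tag decides between the first two cases, and each case continues with a row that does not depend on the point.

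For every $r\in X_L$, the class contains the concept $c_r$ on $X_L$ given by
$$c_r(x)=1\iff r\text{ is valid at }x\text{ and }z(x)\text{ accepts }E(W(r,x)).$$

**Thickness of the class.** Fix $r=(u_L,\dots,u_1)$ and a set $S$ of at most $n^2$ points. For $x\in S$, let $\ell(x)$ be the highest level at which $x$ differs from $r$, or $0$ if $x=r$. If $r$ is valid at $x\neq r$, then $\ell(x)=\max W(r,x)$.

Some block $I$ contains $\ell(x)$ for at most $n$ points of $S$. For each of them at which $r$ is valid, adding a higher level $i\in I$ to $W(r,x)$ appends the edge $(\ell(x),i)$. This creates at most 17 new tests, whose keys do not depend on $i$. By Claim 9(2), some $i\in I$ has an offset outside all the sets in these tests and differs from every $\ell(x)$.

Form $r'$ by replacing $u_i$ with a vertex $u'$ such that $u_i$ is a successor of $u'$ and $\pi(u')=(u_{i-1},\dots,u_1)$. Consider $x\in S$.

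- If $\ell(x)>i$, then $W(r',x)=W(r,x)$.
- If $\ell(x)<i$, then $W(r',x)=W(r,x)\cup\{i\}$. Either both are $\bot$, or the chain is unchanged, or it gains one final edge that passes its tests.

Thus $c_{r'}$ agrees with $c_r$ on $S$.

By (P1), there are at least $M$ choices of $u'$. They share their first coordinate, so none is a successor of another. For two different resulting rows $r'$ and $r''$, we therefore have $c_{r'}(r')=1$ and $c_{r''}(r')=0$. The class is $(n^2,M)$-thick.

**VC dimension of the concept class.** We first describe the values of a row on a set of points by a single set of levels.

**Claim 11 (Anchors).** *Let $Y\subseteq X_i$ be nonempty, and suppose that some row is valid on all of $Y$. Then there are one or two anchors in $Y$, and a nonempty set $U_x\subseteq[i]$ with maximum $\ell_x$ for each other $x\in Y$, such that:*

1. *For every row $r'$ valid at the anchors, there is $P\subseteq[i]$ such that, for all non-anchors $x$,*
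$$W(r',x)=\begin{cases}\bot&\text{if }\ell_x\in P,\\ U_x\cup P_{>\ell_x}&\text{otherwise.}\end{cases} \tag{4}$$
2. *Non-anchors with the same tag have the same set $U_x$.*

*Proof.* We use induction on $i$, the case $i=0$ being trivial. Let $r=(u,g)$ be valid on $Y$.

**Case 1: all points of $Y$ have the same top coordinate.** Remove this coordinate and apply induction. At level $i$, a row valid at the anchors continues with the same lower row for all points. It adds $i$ for all of them or for none, and we add $i$ to $P$ accordingly.

**Case 2: several top coordinates occur, and none is $u$.** Take as anchors two points with different top coordinates. By (P2), every row valid at them has top coordinate $u$. Thus $U_x=W(r,x)$ and $P=\emptyset$ work. Part 2 holds because equal tags give equal values of $W(r,\cdot)$.

**Case 3: several top coordinates occur, including $u$.** Apply Case 1 to the set $Y'$ of points with top coordinate $u$. For $x\in Y\setminus Y'$ put $U_x=W(r,x)$, so that $\ell_x=i$. Let $r'$ be valid at the anchors, with top coordinate $u'$.

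If $u'=u$, then $i\notin P$ and $W(r',x)=U_x$ for all $x\in Y\setminus Y'$. Otherwise $i\in P$, and (P2) gives $N[u']\cap N[u]=\{u\}$, so $W(r',x)=\bot$ for these points. Part 2 holds within $Y\setminus Y'$ as in Case 2, and the tags there differ at level $i$ from those in $Y'$. ∎

Suppose that a set $Y$ of $2b+2$ points is shattered. Some concept labels all of $Y$ with 1, so Claim 11 applies. The non-anchors have distinct tags, since two with the same tag would get equal labels whenever the anchors are labeled 1.

Take $2b$ non-anchors $x_1,\dots,x_{2b}$ in nondecreasing order of $\ell_x$. Let $Z$ be the set of tags of the first $b$, let $Y^*$ consist of the last $b$, and put $e=\ell_{x_b}$.

Every labeling of $Y^*$ is realized by a concept that labels the anchors and $x_1,\dots,x_b$ with 1. Let $P$ be the corresponding set in (4). Since $e\notin P$, replacing $P$ by $P_{>e}$ does not change (4) on $Y^*$. After this replacement, $E(P)$ is a suffix of the chain at each of $x_1,\dots,x_b$, so all tags in $Z$ accept it. By Claim 10, there are only $2^{o(n)}$ possibilities for $E(P)$.

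Fix $E=E(P)$ and a block $I$. Let $E^+$ be the part of $E$ in higher blocks, and let $k_I$ count the points $x\in Y^*$ with $\ell_x\in I$. By (4), their labels depend only on $E$ and $P\cap I$. If $E$ has an edge in $I$, then it determines $P\cap I$. Otherwise $P\cap I$ is empty or consists of one level $t$.

In the last case, the label of $x$ is constant for $t<\ell_x$ and is 0 for $t=\ell_x$. For $t>\ell_x$, the chain at $x$ consists of $E(U_x)$, the edge $(\ell_x,t)$, and $E^+$. Its tests behave as follows.

- The tests on $E(U_x)$ do not depend on $t$.
- The tests on $(\ell_x,t)$ ask the offset of $t$ to avoid at most 17 fixed sets $D_j$.
- Each test on $E^+$ depends on $t$ through at most one fixed comparison. Together they ask the offset of $t$ to lie in a fixed, possibly empty, box in $[s]^{16}$.

There are at most $2k_I+1$ positions of $t$ relative to the levels $\ell_x$, and at most $(2k_I+1)^{16}$ membership patterns in $k_I$ boxes. By Claim 9(3), the number of labelings of these $k_I$ points is at most
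$$1+(2k_I+1)^{17}(17k_I+1)^{10}\le(17k_I+2)^{27}.$$
The numbers $k_I$ average $3000$ over the $n$ blocks, and $17\cdot3000+2<2^{16}$. By the AM–GM inequality, each $E$ accounts for at most $2^{432n}$ labelings of $Y^*$. Hence $2^{3000n}\le2^{432n+o(n)}$, which is false for large $s$. The VC dimension is therefore at most $2b+1$, and Lemma 5 follows. ∎
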